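# CONVERTING LINEAR PROGRAMS TO FLOWS WITH GAINS AND A FIXED NUMBER OF SIDE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1. Introduction
2. Concepts from Graphs and Linear Dependence
3. Separations
4. Records and Their Growth
5. Branches and Ladders
6. Absorbing a Wild Set
7. Conversion without Side Constraints
8. Conversion with Side Constraints
9. Limits of the Result
10. References

## 1. Introduction

This paper concerns the passage from the algebraic form of a linear program to a graphical form. A system $Ax=b$ with at most two non-zero entries in each column is a problem of flows with gains: the rows are vertices, and the columns are edges or slacks. Johnson [9] described its bases graphically, with ordinary networks and undirected graphs as special cases. Row operations conceal this structure without changing the program. The structure is also often accompanied by a few rows of general form, called side constraints. The question is whether it can be recovered from $A$.

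The main result, Theorem 3, is the following. *Fix $k$, and let $A$ be a matrix with independent rows over any field. A polynomial number of field operations suffices to find a non-singular $M$ such that, outside of at most $k$ rows, $MA$ has at most two non-zero entries in each column, or to show that no such $M$ exists. For rational $A$ the method takes polynomial time.*

The degree of the polynomial depends on $k$ and is very large, so no claim of practical efficiency is made. A fixed number of exceptional columns can also be allowed. The problem is NP-hard if $k$ is part of the input, or if two is replaced by three.

Bixby and Cunningham [1] solved the conversion problem for ordinary networks. Coullard, del Greco, and Wagner [4] treated gain networks of bicircular type, and Musitelli [11] treated bidirected graphs. These results allow no side constraints. The case of one side constraint over the field of two elements is the recognition of even-cycle matroids, due to Heo and Guenin [8]. Brown, McBride, and Wood [2] sought large gain networks among the given rows, without row operations; they proved NP-completeness and gave heuristics. The corresponding abstract matroids are studied in [7]. Chen and Whittle [3] showed that those cannot be recognized by polynomially many rank evaluations.

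The method here learns the unknown graph on a growing subspace. Almost every step is forced, and the exceptions are few enough to enumerate. The main difficulty is that an exceptional step may admit exponentially many graphs. Sections 5 and 6 reduce that choice to a two-coloring problem, any solution of which will serve. The exchanges used there are related to Whitney's twists [17], and finishing by two-coloring is familiar from projective-planarity testing [10].

**Example 1** Take the columns $(1,t,t^2)$ for $t=1,\dots,6$. The rows $(t-1)(t-2)$, $(t-3)(t-4)$, and $(t-5)(t-6)$ convert this dense matrix into a triangle with doubled edges. If $t=7$ is included, one side constraint is needed, because a non-zero row has at most two zeros.

## 2. Concepts from Graphs and Linear Dependence

Let $E$ be the list of columns of $A$, and let $V$ be their span. A row of $MA$ is a linear functional on $V$, evaluated on $E$. The span of a list $S$ is written $\langle S\rangle$.

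### Definitions:

*Solution, Kernel, Frame:* A solution is a finite family $\Phi=(\varphi_x)$ of functionals on $V$ such that at most two are non-zero on each element of $E$, and the kernel $W=\bigcap\ker\varphi_x$ has dimension at most $k$. The family need not be independent. A maximal independent subfamily, completed to a basis, gives $M$. A frame of a list is such a family on its span with zero kernel. Some elements may be *marked*; at most one functional may be non-zero on a marked element.

*Vertex, Support, Sparse:* The indices $x$ are vertices. The support of a vector $v$ is $\{x:\varphi_x(v)\ne0\}$, and $v$ is sparse if its support has at most two vertices. Sparse vectors are thus edges of a graph. The union of the supports of the vectors in $S$ is $X(S)$.

*Relation, Improvement:* A relation on a subspace $F$ is a coefficient vector $(c_x)$, indexed by $X(F)$, such that $\sum c_x\varphi_x$ vanishes on $F$. Let $b(F)$ be the dimension of the space of relations, and let $w(F)=\dim(W\cap F)$. Then
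$$\dim F=|X(F)|-b(F)+w(F).\tag{1}$$
A subspace $F'$ improves on $F$ if $w(F')>w(F)$, or if $w(F')=w(F)$ and $b(F')<b(F)$.

*Balanced:* If sparse vectors form a connected graph, one coefficient of a relation on their span determines the others. If there is a non-zero relation, it has no zero coefficient, and the graph is called balanced. In that case no vector in the span has a support of size one. After scaling, the sparse vectors in the span are, modulo $W$, columns of a vertex-arc incidence matrix.

*Dependency, Circuit, Connected:* A dependency of $S$ modulo $F$ is a coefficient vector $\lambda$ with $\sum_{e\in S}\lambda_e e\in F$. The dimension of the space of dependencies is the nullity. A circuit $C$ is a minimal set having a non-zero dependency. Its vector $z_C=\sum\lambda_e e$ is determined up to scale and may be zero. A list is connected if every two of its elements lie in a common circuit. Write $L(S)=F\cap\langle S\rangle$.

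*Bridge:* The bridges of a list over $F$ are its connected components modulo $F$. An element lying in $F$ is a bridge by itself. The spans of the bridges are independent modulo $F$. Hence a functional on $F$ may be extended separately over each bridge $B$, subject only to agreement on $L(B)$.

Three known facts are used.

- A list is *graphic* if it is a vertex-arc incidence matrix up to scaling and a linear isomorphism of its span. This depends only on its matroid, and the graph can be found, or shown not to exist, in polynomial time [12, 14].
- A matroid is graphic exactly when it has none of $U_{2,4}$, $F_7$, $F_7^*$, $M^*(K_5)$, $M^*(K_{3,3})$ as a minor [16]. Thus a minimal non-graphic list is connected and has nullity at most 5.
- Matroid intersection [13] chooses one vector from each of several subspaces so as to maximize their rank. It also decides whether a list can be split into two parts, each of at least two elements, whose spans meet in dimension at most one.

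**Lemma 1** Let $B$ be connected modulo $F$.

(a) If $S\subset B$ is connected and non-empty and $e\in B-S$, then $S+e$ lies in a connected subset of $B$ whose nullity exceeds that of $S$ by one.

(b) The circuits through any one element span the dependencies of $B$.

(c) A union $S\subseteq B$ of circuits, of nullity $\nu\ge1$, lies in a connected subset of nullity less than $2\nu$, which can be found in polynomial time.

*Proof:* For (a), take a circuit $O$ through $e$ that meets $S$. Within $O-S$ take a circuit $D$ through $e$ modulo $F+\langle S\rangle$. Since $D$ is independent modulo $F$, the set $S\cup D$ is as required.

For (b), build $B$ from the given element by (a). At each stage some circuit contains that element and a new element, and so supplies the new dimension.

For (c), extend a basis of $S$ to a basis of $B$. If $S$ is disconnected, take a shortest chain $C_1,\dots,C_j$ of fundamental circuits joining two components of $S$, consecutive circuits meeting. If $j>1$, exchange the non-basic element of $C_1$ with an element of $C_1\cap C_2$. The fundamental circuits in $S$ and the circuits $C_3,\dots,C_j$ are unchanged. The new $C_2$ contains the symmetric difference of $C_1$ and $C_2$, so the chain is shorter. When $j=1$, adjoin $C_1$. This raises the nullity by one and reduces the number of components, which was at most $\nu$. ∎

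*Test Set, Chord:* Choose a basis of each bridge modulo $F$. For each pair of its fundamental circuits, possibly equal, choose a connected set of nullity at most 3 containing both. These are the test sets. The vectors $z_C$ of all circuits in test sets are the chords. They span $L(B)$ for each bridge $B$. A set of $n$ elements and nullity $\nu$ has at most $n^{\nu-1}$ circuits, found by deleting $\nu-1$ elements. Hence the chords can be listed in polynomial time.

The next lemma is in the spirit of Tutte's path theorem [15].

**Lemma 2** If every chord of a bridge $B$ lies in one of two subspaces $H,H'$, then $L(B)$ lies in one of them.

*Proof:* Otherwise some test set $T$ contains circuits $C,C'$ with $z_C\notin H$ and $z_{C'}\notin H'$. Build $T$ from $C$ by Lemma 1(a). Let $T'$ be the first stage with $L(T')\not\subseteq H'$, and let $e$ be an element new at that stage. The vector of every circuit of $T'$ through $e$ lies outside $H'$, and hence in $H$. By Lemma 1(b), $z_C\in H$, a contradiction. ∎

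*Question, Guess:* The procedures below ask polynomially many questions about an unknown solution $\Phi$. Each question has polynomially many possible answers, and usually a default answer. An answer that is not a default is a guess. If the truthful run makes a bounded number of guesses, all possible positions and values of the guesses can be tried in polynomial time. Runs that are inconsistent or exceed the time bound are abandoned, and every output is checked. Thus only the truthful run needs analysis.

## 3. Separations

**Lemma 3** Let a family of functionals have zero kernel on a subspace $U$. Let $U\cap\langle B\rangle=\langle z\rangle$, where $z\neq0$ is sparse and $B+z$ is connected. Suppose that either

(a) $B+z$ is graphic and $B$ has no marks, or

(b) $z$ has a support of size one, and $B+z$ has a frame with $z$ marked.

Then the family extends to one with zero kernel on $U+\langle B\rangle$, in which $B$ is sparse, its marks are respected, and the supports of vectors in $U$ are unchanged.

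*Proof:* The incidence matrix in (a), or an independent frame in (b), gives functionals $\chi_y$ on $\langle B\rangle$. Those vanishing on $z$ have common kernel $\langle z\rangle$; extend them by zero on $U$. Extend each old functional vanishing on $z$ by zero on $B$. Extend the one or two remaining old functionals by suitable multiples of distinct $\chi_y$ that are non-zero on $z$. ∎

Now let a connected list be split into $B_1,B_2$ with $\langle B_1\rangle\cap\langle B_2\rangle=\langle z\rangle\ne0$. Each $B_i+z$ is then connected. Call $B_i$ *plain* if it has no marks and $B_i+z$ is graphic. The following is a version for matrices of a theorem of DeVos, Funk, and Pivotto [5].

**Lemma 4** (a) If $B_1$ is plain, the list has a frame if, and only if, $B_2+z$ has one.

(b) If neither part is plain, the list has a frame if, and only if, each $B_i+z$ has a frame with $z$ marked.

*Proof:* Sufficiency is Lemma 3. For necessity take an independent frame. To *merge* two vertices along a vector means to replace their functionals by a non-zero combination vanishing on that vector. This enlarges no support.

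For (a), take a minimal $I\subseteq B_1$ spanning $z$, and fix $f\in I$. For each element of $I-f$ in turn, merge its two vertices along it, or delete its only vertex. The kernel becomes $\langle I-f\rangle$, which meets $\langle B_2\rangle$ in zero. Now $z$ has the same support as $f$.

For (b), let $m$ be the size of the support of $z$, and let $\beta_i$ be the number of balanced components in the graph of $B_i$. By (1), the two graphs share $\beta_1+\beta_2+1$ vertices. Hence
$$(m-2\beta_1)+(m-2\beta_2)\le2.$$
Since $B_i+z$ is connected, the support of $z$ meets every component of the graph of $B_i$. It meets a balanced component at least twice. If $m=2\beta_i$, every component is balanced and is met exactly twice. Then $B_i+z$ is a series connection of graphic lists, and $B_i$ is plain. Therefore $m=2\beta_i+1$ for both $i$.

Fix $i$. One component is either unbalanced with one support vertex of $z$, or balanced with three. All others are balanced with two. List the support vertices component by component, the exceptional component first. Merge along $z$ the first with the second, the third with the fourth, and so on. Only the last vertex remains in the support of $z$.

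Suppose $u\in\langle B_i\rangle$ lies in the new kernel. On each merged pair its old coordinates are proportional to those of $z$, and all its other coordinates are zero. The relations of the balanced components, applied from last to first, show that each factor of proportionality is zero. Hence $u=0$. ∎

## 4. Records and Their Growth

A *record* consists of a subspace $F$, the set $X(F)$, and, for each $x\in X(F)$, a subspace $Z_x\subset F$ on which $\varphi_x$ is known to vanish. Its *excess* is
$$\varepsilon=\sum_{x\in X(F)}(\dim F/Z_x-1)\ge0.$$
In Sections 4–7, *bounded* means bounded by a computable function of $k$ and of the numbers $b$ and $\varepsilon$ of the starting record.

To *query* $u\in F$, ask for each $x$ whether $\varphi_x(u)=0$. The default answer is yes exactly when $u\in Z_x$. After any other answer, adjoin $u$ to $Z_x$. Each guess made in a query therefore lowers the excess.

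To *adjoin* a sparse vector $y$, guess its support and replace $F$ by $F+\langle y\rangle$. Add $y$ to $Z_x$ whenever $\varphi_x(y)=0$. For a new vertex, let $Z_x$ be the old $F$. This raises $b$ and $\varepsilon$ by at most 2 each.

A list $S$ of sparse vectors is *tame* over $F$ if every vector of $F+\langle S\rangle$ with support in $X(F)$ belongs to $F$. Otherwise it is *wild*. Its vertices in $X(F)$ are its *attachments*, and the others are *new*. The dependencies of a tame list modulo $F$ are exactly those seen at its new vertices.

**Lemma 5** Let $S$ be wild over $F$. Either $w(F+\langle S\rangle)>w(F)$, or $F+\langle S'\rangle$ improves on $F$, where $S'$ consists of the components of the graph of $S$ that meet $X(F)$. If $S$ is connected modulo $F$, then $F+\langle S\rangle$ improves on $F$.

*Proof:* Suppose $w$ does not increase. A vector in both $\langle S-S'\rangle$ and $F+\langle S'\rangle$ has empty support, and so lies in $F$. Thus $S'$ is a union of components of $S$ modulo $F$.

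Let $u\in F+\langle S\rangle$ have support in $X(F)$, with $u\notin F$. Its part in $\langle S-S'\rangle$ has empty support, so $u\in F+\langle S'\rangle$. In particular $S'$ is not empty, and $S'=S$ if $S$ is connected.

A relation on $F+\langle S'\rangle$ is determined by its coefficients on $X(F)$, which form a relation on $F$. If every relation on $F$ arose in this way, the coordinates of $u$ would satisfy them all. Then $u\in F+W$, and so $u\in F$. Hence $b$ decreases. ∎

**Lemma 6** If $C$ is a tame circuit modulo $F$, then $z_C$ is sparse. If its support is not empty, the support is the set of attachments of $C$, and $C$ has $|C|-1$ new vertices.

*Proof:* Tameness gives at least $|C|-1$ new vertices. Each meets at least two elements of $C$. Thus at most two incidences remain for attachments, and if any remains there are exactly $|C|-1$ new vertices. Cancellation in $z_C$ can occur only when both incidences are at one vertex, and then the support is empty. ∎

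### Growth Step

Let $T\subseteq E$ be tame and connected modulo $F$, of bounded nullity. Using queries, search for the following:

- a circuit $C\subseteq T$ modulo $F$ such that $z_C$ has non-empty support;
- a circuit $D\subseteq T-C$ modulo $F'=F+\langle C\rangle$ whose vector $t$ is not in $F$;
- on writing $t=f+c$ with $f\in F$ and $c\in\langle C\rangle$, a vertex $a$ in the support of $f$ but not in that of $z_C$.

If these are found, replace $F$ by $F+\langle t\rangle$. Add $c$ to $Z_a$, and add $t$ to every other $Z_x$. Introduce one new vertex $v$, with $Z_v$ equal to the old $F$.

**Lemma 7** The support of $t$ is $\{a,v\}$. The step gives a correct record, and the enlargement of $F$ changes none of $w$, $b$, $\varepsilon$.

*Proof:* By Lemma 6, the functionals at the new vertices of $C$ form a basis of the dual of $F'/F$. Hence $T$ is also tame over $F'$, and $t$ is sparse. Since $a$ is not an attachment of $C$, we have $\varphi_a(c)=0$ and $\varphi_a(t)\ne0$. Since $t\notin F$, its support also contains a new vertex. The remaining statements follow. ∎

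**Lemma 8** If no growth step applies to $T$, then $T$ has at most two attachments. If it has two, let $H$ be the span of its circuit vectors with empty support. Then $H$ has codimension one in $L(T)$, and $T+z$ is graphic modulo $H$ for $z\in L(T)-H$.

*Proof:* This is clear when $T$ is a single element. Otherwise every element has a new vertex, and the graph on the new vertices is connected.

Suppose a circuit $C$ has a vector whose support is non-empty and misses an attachment $a$. A shortest path from $a$ through new vertices to a new vertex of $C$ is then a circuit $D$ as in the growth step. Thus every circuit vector has as its support either the empty set or all the attachments. A path between two attachments shows that there is no third.

Suppose there are two, $a$ and $a'$. Choose a spanning tree $T_0$ on the new vertices and edges $e,e'$ at $a,a'$. Both $T_0+e$ and $T_0+e'$ are bases of $T$ modulo $F$. For each remaining element take its fundamental circuit, using the second basis if the element meets $a'$ and the first otherwise. Each such circuit misses an attachment, so its vector has empty support.

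These circuits and the path from $a$ to $a'$ span the dependencies. Hence $H$ has codimension one in $L(T)$, and by tameness $H=W\cap\langle T\rangle$. Modulo $H$, the tree $T_0+e+e'$ spans $T$. Thus $T$ is balanced, and the lemma follows. ∎

## 5. Branches and Ladders

Fix a subspace $F_0$. Let $R$ be a list of sparse vectors that is a union of circuits modulo $F_0$, of nullity $\nu$. Put $F=F_0+\langle R\rangle$.

Two elements of $R$ are in the same *series class* if their coefficients in all dependencies are in a fixed ratio. Scale the elements so that this ratio is 1. Choose a basis of $F/F_0$ in $R$. For $z\in F$, let $\theta_f(z)$ be the coefficient of $f$ in $z$, taken as zero if $f$ is non-basic.

If $f,g$ are distinct elements of one series class, $\theta_f-\theta_g$ is 1 on $f$, is $-1$ on $g$, and vanishes on $F_0$ and the rest of $R$. Suppose a vertex $x\notin X(F_0)$ meets exactly two elements $f,g$ of $R$. Then they are in one series class, and $\varphi_x$ is a multiple of $\theta_f-\theta_g$ on $F$.

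Such vertices join the elements of $R$ into paths and cycles. Disregard one vertex of each cycle, and call the others *interior*. The resulting sequences of elements are the *branches*. The sum of the elements in an interval of a branch is sparse. Along a branch, $\theta_f(z)$ changes exactly at the interior vertices in the support of $z$.

**Lemma 9** There are at most $4(\nu+k+b(F_0))$ branches, and $b(F)\le b(F_0)+\nu+k$. Replacing an interval of a branch by its sum preserves $w(F)$ and does not increase $b(F)$.

*Proof:* Put $c=\nu+k+b(F_0)$. Every vertex of $R$ outside $X(F_0)$ meets at least two elements, so there are at most $|R|$ such vertices. Equation (1) gives the bound on $b(F)$. It also shows that there are at least $|R|-c$ such vertices. At most $2c$ of them can meet three or more elements, so there are at most $3c$ paths. The sum around a cycle lies in $W$, so there are at most $\nu+k$ cycles.

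Replacing an interval by its sum replaces $F$ by the common kernel in $F$ of the functionals inside the interval. These are independent on $F$. The last statement follows from (1). ∎

In the rest of this section, bridges and chords are those of $E$ over $F$. A chord $z$ is *constant* on part of a series class if $\theta_f(z)$ is constant there.

A *ladder* consists of two disjoint intervals $P,Q$ of branches in one series class. Each has at least two elements and is read in a chosen direction. Every chord $z$ must satisfy one of two conditions:

- it is constant on $P\cup Q$ apart from at most one element; or
- there is a given set $\Lambda_z$, the union of an initial part of $P$ and an initial part of $Q$, such that $z$ is constant on $\Lambda_z$ and on its complement in $P\cup Q$.

Write $f\preceq g$ if every given $\Lambda_z$ containing $g$ contains $f$. Both $P$ and $Q$ are chains in this preorder. A partition $P',Q'$ of $P\cup Q$ is *admissible* if both parts are chains, the first and last elements of $P$ are least and greatest in $P'$, and likewise for $Q$ and $Q'$.

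**Lemma 10** For a ladder there are at most $b(F)$ *pinned* elements with the following property. For every admissible partition that leaves the pinned elements in their parts, there is a solution $\Phi'$ in which $P',Q'$, suitably ordered, replace $P,Q$ in the branches. Apart from the functionals inside the ladder, $\Phi'$ has the same non-zero restrictions to $F$ as $\Phi$. The numbers $w(F)$ and $b(F)$ are unchanged.

*Proof:* First normalize $\Phi$. Whenever $\varphi_x$ vanishes on $L(B)$ for a bridge $B$, split off its part on $B$ as a separate functional, zero on $F$ and on the other bridges. This enlarges neither the kernel nor the support of any element of $E$. Now each functional vanishing on $F$ belongs to one bridge. Every other functional vanishes on $B$ whenever it vanishes on $L(B)$.

Break the ties in the preorder consistently with $P$ and $Q$, putting their first elements first and their last elements last. The components of the incomparability graph can be numbered $\Pi_1,\dots,\Pi_m$ so that every element of $\Pi_i$ precedes every element of $\Pi_{i+1}$. Each component has only two proper two-colorings. Hence an admissible partition is obtained by exchanging $P\cap\Pi_i$ with $Q\cap\Pi_i$ for certain $i$.

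For every $j$, each chord is constant on $\Pi_1\cup\dots\cup\Pi_j$ or on $\Pi_{j+1}\cup\dots\cup\Pi_m$. By Lemma 2, one of these alternatives holds for all of $L(B)$. Thus each bridge $B$ has an index $i(B)$ such that the restriction of $\theta_f$ to $L(B)$ is constant before $\Pi_{i(B)}$ and constant after it.

Call $\theta_g-\theta_f$ a *step* when $g$ immediately follows $f$. Scale the functionals inside the ladder so that on $F$ they are the steps of $P$ and $Q$. Consider only the steps that are non-zero on $L(B)$.

- If $\Pi_{i(B)}$ is not exchanged, the restrictions to $L(B)$ of these steps along $P'$ equal those along $P$, in order. The same holds for $Q'$ and $Q$.
- If $\Pi_{i(B)}$ is exchanged, admissibility puts both first elements before it and both last elements after it. Then $P'$ matches $Q$ in this way, and $Q'$ matches $P$.

Extend each new step over $B$ by the matching old functional, or by zero if the step vanishes on $L(B)$. Use these extensions in place of the old functionals inside the ladder. On each bridge the non-zero functionals have only been renamed. Hence $E$ remains sparse, and its marks are respected.

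It remains to show that the rank does not fall. Let $\sigma_P$ be the sum of the functionals inside $P$, and define $\sigma_Q,\sigma_{P'},\sigma_{Q'}$ similarly. A relation on $F$ has constant coefficients along $P$ and along $Q$, as is seen by evaluating it on their elements other than the ends. Thus it involves the ladder only through $\sigma_P$ and $\sigma_Q$. The same holds in the new family. By telescoping, $\sigma_P=\sigma_{P'}$ and $\sigma_Q=\sigma_{Q'}$ on $F$. The two spaces of relations on $F$ therefore correspond, so $b(F)$ and $w(F)$ are unchanged.

A relation on $F$ extends to $V$ exactly when, on each bridge, its combination of functionals lies in the span of the functionals belonging to that bridge. Each bridge thus imposes linear conditions on a space of dimension $b(F)$. Choose at most $b(F)$ bridges whose conditions, for $\Phi$, imply all the others. For each of them pin an element of $\Pi_{i(B)}$.

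On these bridges $\sigma_P=\sigma_{P'}$ and $\sigma_Q=\sigma_{Q'}$, so their conditions are unchanged. Hence $\Phi'$ has no more independent relations on $V$ than $\Phi$. It has the same number of functionals, so its kernel has dimension at most $k$. ∎

## 6. Absorbing a Wild Set

Let $T\subseteq E$ be wild and connected modulo $F_0$, with bounded positive nullity. Begin with $R=T$.

The algorithm keeps a partition of $R$ into *cells*, each within a series class. The unknown branches are cut into intervals called *segments*, each within a cell. To *reset* means to take the series classes as cells and the branches as segments. The algorithm begins with a reset. The end elements of the segments are guessed whenever segments are formed or cut. A *level set* of a chord $z$ is the set of elements of a cell on which $\theta_f(z)$ has a given value.

### Absorption Algorithm

Step 1: Compute the test sets of $E$ over $F=F_0+\langle R\rangle$. Ask whether one is wild, the default being no. If so, add it to $R$, reset, and repeat step 1.

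Step 2: Ask whether some chord is constant on each of two branches that meet a common cell, with different values on them. The default is no. If so, split all cells by the values of this chord, cut the segments where its value changes, and return to step 1.

Step 3: If some level set has at least two elements and contains no end of a segment, replace it by its sum and return to step 1.

Step 4: Divide the cells into the parts given by Lemma 12. Assign their elements to branches as in the proof of Theorem 1. Output the list $Y$ of the sums of the branches.

Whenever step 1 is passed, every chord is sparse by Lemma 6. Its value therefore changes at most twice along all the branches together. In particular, the set in step 3 is an interval inside one segment.

By Lemmas 5 and 9, each addition in step 1 improves $F$ and raises $b$ by a bounded amount, and step 3 loses no improvement. Since $w\le k$, there are boundedly many additions. Between additions, each use of step 2 permanently separates a pair of branches. Thus the numbers of guesses, cells, and segments are bounded. Step 3 shortens $R$, so step 4 is reached in polynomially many operations.

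At step 4, call a chord *proper* for a cell unless it is constant on that cell apart from at most one element.

**Lemma 11** A level set of a proper chord that meets two branches meets each segment in an interval.

*Proof:* Otherwise the chord takes values $c,c',c$ along some segment, and takes the value $c$ on another branch in the cell. Both of its changes have been used. It is therefore constant on every other branch. Since step 2 does not apply, its value is $c$ on all other branches meeting the cell. The middle interval is then an entire level set containing no end of a segment. Since step 3 does not apply, it is a single element, and the chord is not proper. ∎

**Lemma 12** With boundedly many guesses, each cell can be divided into boundedly many parts of the following kinds:

(a) a subset of one branch;

(b) the union $P\cup Q$ of a ladder, with known sets $\Lambda_z$;

(c) a union of boundedly many intervals, on all of which each proper chord has a single value.

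*Proof:* All chords in this proof are proper. A set $S$ of chords divides the cell into *$S$-classes*, on which all chords in $S$ are constant. A bounded $S$ gives boundedly many classes. We show that a suitable bounded $S$ exists, and it is then guessed.

A *box* is a product of intervals of segments. The intersection of any family of boxes of dimension $d$ is the intersection of at most $2d$ of them.

First take three segments of the cell, not all in one branch. Any chord is constant on one of them, so at most one of its level sets meets all three. By Lemma 11 this gives a box, possibly empty. Put into $S$ at most six chords whose boxes have the same intersection as the boxes of all the chords. After this is done for every such triple, a class meeting two branches and at least three segments is of kind (c).

Next take two segments in different branches, and direct them. A class meeting both gives an *$S$-box*. Every $S$-box is already given by at most four of the chords in $S$. A chord is a *rung* of a box if two of its level sets each meet both intervals of the box. It then changes once inside each interval and nowhere else. Call it *straight* if the beginnings of the two segments have the same value, and *crossed* otherwise. A box is *mixed* if it has rungs of both kinds. A box inside an unmixed box is unmixed.

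Suppose a mixed $S'$-box exists for some set $S'$ of chords. Choose one that is minimal under inclusion among all such boxes, and take $|S'|\le4$. Let $z,z'$ be a straight and a crossed rung of it.

The two intervals of any other $S'$-box lie wholly before or after those of the chosen box. If they lie on opposite sides, $z$ separates them. If they lie on the same side, $z'$ separates them. Hence every box of $S'+z+z'$ lies properly within the chosen box, and so is unmixed. Put these chords into $S$. Do this for every such pair of segments.

Every class not of kind (a) or (c) now consists of two intervals forming an unmixed box. Direct them so that all its rungs are straight, and let $o$ be the first element of one interval. Each chord that is not a rung has at most one level set meeting both intervals, and so gives a box. Divide the class by at most four such chords whose boxes have the same intersection as all of these boxes.

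At most one resulting part meets both intervals, and every chord that is not a rung is constant on it. On this part define
$$\Lambda_z=\{f:\theta_f(z)=\theta_o(z)\}.$$
If one of its two intervals is a single element, guess that element and obtain two parts of kind (a). Otherwise these sets make the part a ladder. ∎

**Theorem 1** The absorption algorithm uses polynomially many operations and boundedly many guesses. Its output $Y$ has bounded size. There is a solution, with the same non-zero restrictions to $F_0$ as $\Phi$, in which $Y$ is sparse and $F_0+\langle Y\rangle$ improves on $F_0$.

*Proof:* Treat the parts in turn. For kind (a), guess the branch.

For kind (b), guess the two branches, the four ends, and the pinned elements with their sides. An admissible partition is specified by requiring incomparable elements to have different colors and by restricting the colors of individual elements. Such a two-coloring exists, since $P,Q$ is one. Find any, and replace $\Phi$ by the solution of Lemma 10.

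For kind (c), guess the ends and branches of the intervals. Any two intervals having at least two elements form a ladder with all $\Lambda_z$ empty. Apply Lemma 10 to one fixed such interval and each of the others in turn. Move everything but the ends and pinned elements into the fixed interval. The result is specified by boundedly many guesses.

These changes leave $\theta$, the chords, and the other parts as they were. At the end, the branches of some solution are known as sets. The first addition of $T$ improved on $F_0$, and Lemmas 9 and 10 preserve the improvement. ∎

## 7. Conversion without Side Constraints

The following procedure starts with a record and a list $E_0\subseteq E$. It may be supplied with additional test sets, each connected modulo the current $F$ and of bounded positive nullity. Their circuit vectors also count as chords.

### Exploration Algorithm

Step 1: Compute the test sets of $E_0$ over $F$. Ask whether one is wild, the default being no. If so, absorb it, adjoin the vectors of $Y$ to the record, and repeat step 1.

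Step 2: Query all chords. If a growth step applies to some test set, make it and return to step 1. Otherwise stop.

Each repetition enlarges $F$. By Theorem 1 and Lemma 7 there are boundedly many absorptions. Only absorptions raise the excess, so the queries also need boundedly many guesses. The unknown solution may change, but its restriction to the current record never does.

**Theorem 2** A frame of a list with marks can be found, or shown not to exist, in polynomially many field operations.

*Proof:* Discard zero vectors and treat connected components separately. Apply Lemma 4 as long as there is a split whose parts each have at least two elements. This gives linearly many smaller lists, and Lemma 3 assembles their frames. A list of rank at most two has a frame exactly when its distinct marked directions are independent.

For a remaining list take $k=0$. Adjoin two independent elements to the zero record and explore the whole list. At the end, Lemma 8 and $W=0$ give $\dim L(T)\le1$ for every test set. Any two fundamental circuits of a bridge share a test set, so $\dim L(B)\le1$ for every bridge.

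A bridge not in $F$ would thus give a further split or contradict connectedness. Hence $F$ is the whole space, and every element has been queried as a chord. Choose functionals vanishing on the subspaces $Z_x$ so as to maximize their rank. They have zero kernel because $\Phi$ does. Their supports on the list lie within those of $\Phi$, so they form a frame. ∎

## 8. Conversion with Side Constraints

Let $E_0$ be a minimal list, without marks, that has no frame. It is connected and not graphic. Take a minimal non-graphic subset $S_0$, and extend a basis of $S_0$ to a basis of $E_0$. Choose seven non-basic elements, including those of $S_0$, or choose all the non-basic elements if there are fewer. Call them *anchors*.

**Lemma 13** Let $B\subset E_0$ contain no anchor, and let $\langle B\rangle\cap\langle E_0-B\rangle=\langle z\rangle\ne0$. If $B+z$ is not graphic, it has a frame with $z$ marked.

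*Proof:* A list of nullity one is graphic, so $B$ is dependent. Hence there are seven anchors. Put $B'=E_0-B$. The fundamental circuits of the anchors show that $B'+z$ has nullity at least 7.

The set $S_0\cap B$ is independent. If it is not empty, its elements are in series in $S_0$, and they may be replaced by $z$. In either case $B'+z$ is not graphic. By Lemma 1(a) it contains a connected non-graphic list $B''+z$ of nullity at most 6. Then $B''\cup B$ is a proper subset of $E_0$, and so has a frame. Apply Lemma 4(b). ∎

### Conversion Algorithm

Begin with the record on $N=0$.

Step 1: Choose trial functionals $\varphi_x^0$ on $N$, vanishing on $Z_x$, of greatest rank. Let $W^0$ be their common kernel in $N$. If $E$ has a frame modulo $W^0$, output it and stop.

Step 2: Using Theorem 2, find a minimal $E_0\subseteq E$ having no frame modulo $W^0$. Adjoin its anchors to the record.

Step 3: Explore $E_0$ with the following additional test sets. Suppose that, modulo $W^0$, a bridge $B$ has $L(B)=\langle z\rangle\ne0$ and $B+z$ is not graphic. Take a set $T_B\subseteq B$, connected modulo $F$, such that modulo $W^0$ it spans $z$ and $T_B+z$ is not graphic.

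Step 4: Now $F=N+\langle S\rangle$, where $S$ consists of sparse vectors with known supports. Guess which case holds. If $w(F)>w(N)$, replace $N$ by $F$. If not, but $S$ is wild over $N$, replace $N$ by the subspace $N+\langle S'\rangle$ of Lemma 5. If $S$ is tame, keep $N$. Restrict the record to $N$ and return to step 1.

To find $T_B$, take a minimal non-graphic subset of $B+z$ modulo $W^0$, and omit $z$. Modulo $F$ this is a union of circuits of nullity at most 6. Extend its basis to one of $B$, and add a fundamental circuit whose vector is outside $W^0$. Lemma 1(c) then gives $T_B$ with nullity at most 13.

**Lemma 14** If $S$ is tame in step 4, the excess of the record on $N$ decreases.

*Proof:* Suppose not. Then $Z_x\cap N$ is unchanged for every $x\in X(N)$. Hence each trial functional extends to $F$ so as to vanish on $Z_x$. For the other vertices of $X(F)$, use the functionals of $\Phi$, which vanish on $N$.

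By tameness, the common kernel in $F$ of this *trial family* lies in $N$. It is therefore exactly $W^0$. Since all chords have been queried, their supports in the trial family lie within their supports in $\Phi$.

Apply Lemma 8 to a test set $T$. If $T$ has at most one attachment, at most one trial functional is non-zero on $L(T)$. If it has two, the subspace $H$ of that lemma lies in $W^0$. In both cases $L(T)$ has dimension at most one modulo $W^0$. Consequently the same holds for $L(B)$, for every bridge $B$ of $E_0$.

Work now modulo $W^0$. The elements of $E_0$ in $F$ are chords, so they are sparse in the trial family. Any other bridge $B$ contains no anchor. Since $E_0$ is connected,
$$L(B)=\langle B\rangle\cap\langle E_0-B\rangle=\langle z\rangle\ne0,$$
where $z$ is a chord and so is sparse. If $B+z$ is graphic, Lemma 3(a) applies.

Otherwise consider $T_B$. If it had two attachments, its subspace $H$ would equal $W^0\cap\langle T_B\rangle$, because $L(T_B)\not\subseteq W^0$. Lemma 8 would then make $T_B+z$ graphic, contrary to its choice. Thus $T_B$ has only one attachment, and $z$ has a trial support of size one. By Lemma 13, Lemma 3(b) applies.

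The trial family can therefore be extended over all the bridges. This gives a frame of $E_0$ modulo $W^0$, a contradiction. ∎

**Theorem 3** Fix $k$, and let $A$ be a matrix with independent rows over any field. In polynomially many field operations one can decide whether there is a non-singular $M$ such that $MA$, after deletion of at most $k$ rows, has at most two non-zero entries in each column. Such an $M$ is found if it exists. For rational $A$ this can be done in time polynomial in the encoding length.

*Proof:* Suppose a solution exists, and consider the truthful run. The restrictions of $\Phi$ are a possible choice in step 1, so $\dim W^0\le w(N)\le k$. An output of step 1 is therefore a solution.

By Lemmas 5 and 14, every completed round increases
$$(w(N),-b(N),-\varepsilon)$$
lexicographically. The new values of $b$ and $\varepsilon$, and the number of guesses in the round, are bounded by computable functions of $k$ and the old values. Since $w\le k$ and $b,\varepsilon\ge0$, the total numbers of rounds and guesses are bounded by a computable function of $k$. Trying all guesses proves the first statement.

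For rational data it suffices to bound the numbers in one truthful run, since other runs can be cut off. Call an object *small* if its encoding length is polynomial for fixed $k$.

There is a small solution. Indeed, each $\varphi_x$ lies in the space of functionals vanishing on the elements not incident to $x$. It can be replaced by a member of a small basis of that space without lowering the rank.

A growth vector $t$ is a combination of elements of $E$ along a path. A vector formed in step 3 of an absorption is a combination, along a path, of the elements present at the last reset. In both cases the ratios of consecutive coefficients are determined by $\Phi$ at the common vertex. After normalization these vectors are therefore small, however many such steps have been made. Chords, bases, and record subspaces are obtained from them by Gaussian elimination.

The remaining changes are resets, applications of Lemma 10, outputs of absorptions, and new rounds. Each increases the encoding lengths at most polynomially, and there are boundedly many of them.

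Finally, in Theorem 2 every separating vector $z$ spans the intersection of the spans of two subsets of the input, so it can be taken small. After each use of Lemma 3, the frame can be made small as above. The theorem follows. ∎

**Corollary 1** For fixed $k$ and $l$, the same conclusions hold if at most $l$ columns may also be deleted.

*Proof:* Try every set of at most $l$ columns, and apply Theorem 3 in the span of the others. Complete a resulting basis of functionals by functionals vanishing on that span. ∎

**Corollary 2** Fix $k$, and let $Cy\le d$ be a rational system in which $C$ has independent columns. In polynomial time one can find an invertible linear change of variables after which every inequality involves at most two variables besides $k$ common ones, or show that there is none.

*Proof:* Apply Theorem 3 to the transpose of $C$. ∎

## 9. Limits of the Result

**Theorem 4** For rational matrices, the conversion problem is NP-hard if $k$ is part of the input. It is also NP-hard for $k=0$ if three non-zero entries are allowed in each column.

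*Proof:* Given triples in $\{1,\dots,r\}$, it is NP-hard to decide whether $k$ points meet them all; this follows from vertex cover [6]. Take as columns the unit vectors and, for each triple, the $2r+1$ vectors with entries $1,t,t^2$ on that triple, for $t=1,\dots,2r+1$. If $k$ points meet all the triples, their rows can be taken as side constraints.

Conversely, take $r-k$ independent functionals from a solution. A functional that is non-zero on the coordinates of a triple vanishes on at most two of its $2r+1$ vectors. Hence at most two of the functionals are non-zero on those coordinates. A non-zero term in a non-zero maximal minor assigns distinct coordinates to the functionals. These $r-k$ coordinates contain no triple, so the other $k$ meet them all.

For the second statement use one-in-three satisfiability with positive literals [6]. Start with independent vectors $u,u',u'',a,a',e_1,\dots,e_m$, and put $r=m+5$. In each of the subspaces
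$$\langle u,u',u''\rangle,\quad\langle u,a,a'\rangle,\quad\langle u',a,a'\rangle,\quad\langle u'',a,a'\rangle,\quad\langle e_i,u,u'\rangle,$$
take $2\binom r3+1$ columns, any three independent.

Suppose every column has at most three non-zero coordinates in some basis. Three columns from each subspace then lie in the span of the same three basis vectors, so the subspace is that span. Taking intersections shows that, up to scale, the basis contains $u,u',u''$ and vectors $e_i+t_iu+s_iu'$.

Add the columns $e_i+u''$ and $e_i+u+u'+u''$. They force $(t_i,s_i)$ to be $(1,0)$ or $(0,1)$. For each clause $\{i,j,l\}$ add the column $e_i+e_j+e_l+u+2u'$. It has at most three non-zero coordinates exactly when $t_i+t_j+t_l=1$. Conversely, a satisfying assignment gives such a basis. ∎
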